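# Replicable Convex Optimization with Optimal Sample Complexity in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** An algorithm is $\rho$-replicable if two runs that share a random seed, but see independent data, return identical outputs with probability at least $1-\rho$. Even for mean estimation, the known sample-optimal replicable algorithms take time exponential in the dimension $d$, and the efficient ones need about $d$ times more data. We remove this gap and determine the cost of replicability in convex optimization. For Lipschitz stochastic convex minimization, $\Theta(d/(\epsilon^2\rho^2))$ stochastic gradients are necessary and sufficient for accuracy $\epsilon$, and a polynomial-time algorithm attains the bound. The same holds for convex-concave minimax problems up to logarithmic factors. The algorithm uses regularization to steer independent runs towards a common point, then rounds their answers. Its new component is a random partition of $\mathbb R^d$ that has the optimal $O(\sqrt d)$ separation rate and can be evaluated in polynomial time.

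## 1 Introduction

A computational result is easiest to check when a second party, working with fresh data, obtains exactly the same answer. Impagliazzo et al. [11] formalized this requirement as replicability. Stochastic gradient methods do not meet it, and when the objective has flat directions two runs need not even end close together.

Ahn et al. [1] studied the weaker goal of keeping two runs close. Zhang, Yang, Karbasi and He [16] showed that regularization achieves it at little cost in speed: a regularized problem has a single solution, so all accurate solvers end near one point. They applied this idea to minimization and, with an inexact proximal point method, to minimax problems. Nearby outputs can be made identical by rounding them with shared randomness. Done once, however, this costs order $\epsilon^{-4}$ samples, against $\epsilon^{-2}$ without replicability. Our first question is: *How many samples does replicable convex optimization need?*

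Rounding raises a second difficulty. A randomly shifted grid with cells of unit radius separates two points at distance $\delta$ with probability up to order $d\delta$. Ball carving [6] achieves the optimal order $\sqrt d\,\delta$, but locating a point takes exponential time. Hopkins et al. [10] proved that replicable mean estimation is equivalent to constructing partitions of low surface area, and left open whether optimal ones can be evaluated efficiently. Our second question is: *Can the optimal sample complexity be reached in polynomial time?*

### 1.1 Our Contributions

**Table 1.** Replicable convex minimization with unit Lipschitz constant and diameter. The first three rows are direct combinations of the cited tools.

| Method | Samples | Time in $d$ |
|---|---|---|
| One regularized solve, shifted grid [16, 11] | $O(d^2/(\epsilon^4\rho^2))$ | polynomial |
| One regularized solve, ball carving [16, 6] | $O(d/(\epsilon^4\rho^2))$ | exponential |
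| Conversion of a private algorithm [9, 5] | $\tilde O((d/\epsilon^2+1/\epsilon^4)/\rho^2)$ | exponential |
| Algorithm 2 (Thm. 4.3) | $O(d/(\epsilon^2\rho^2))$ | polynomial |
| Lower bound (Thm. 4.4) | $\Omega(d/(\epsilon^2\rho^2))$ | any |

**Table 2.** Replicable mean estimation to error $\alpha$ with covariance at most $I$.

| Method | $\ell_2$ error | $\ell_\infty$ error | Time in $d$ |
|---|---|---|---|
| Cubes [10] | $\tilde O(d^3/(\alpha^2\rho^2))$ | $\tilde O(d^2/(\alpha^2\rho^2))$ | polynomial |
| Optimal tilings [10] | $\tilde\Theta(d^2/(\alpha^2\rho^2))$ | $\tilde\Theta(d/(\alpha^2\rho^2))$ | exponential |
| Corollary 3.5 | $O(d^2/(\alpha^2\rho^2))$ | $O(d\log(2d)/(\alpha^2\rho^2))$ | polynomial |

First, we construct a polynomial-time rounding scheme whose separation rate is optimal up to a constant (Theorem 3.4). It replaces the Euclidean ball by a body of comparable surface area that can be searched by divide and conquer. This closes the computational gap for mean estimation.

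Second, we place the rounding inside a proximal point method with increasing regularization. The method is optimal for minimization up to a constant (Theorems 4.3 and 4.4). For minimax problems it is optimal up to a factor $\log^4(1/\epsilon)$ (Theorem 5.2).

### 1.2 Related Works

**Replicability.** Bun et al. [5] convert private algorithms into replicable ones, roughly squaring the sample size. Their conversion uses correlated sampling and is inefficient in general. Kalavasis et al. [12] combine stochastic gradient descent (SGD) with grid rounding to learn large-margin halfspaces. Composition is studied in [3]. Our lower bound adapts the isoperimetric argument of [10].

**Random Partitions.** The rate $\Theta(\sqrt d)$ is due to Charikar et al. [6]. Kindler et al. [13] obtain optimal partitions that are also periodic, again in exponential time. We do not require periodicity. We borrow three ideas: trying a sequence of randomly shifted point sets [2], carving with an auxiliary norm [14], and merging hash-filtered lists along a binary tree [15]. To our knowledge, the norm that makes these ideas compatible is new.

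**Regularization.** The use of regularized solutions as common targets for independent runs comes from [16]. Geometrically increasing regularization, with the telescoping bound in Appendix B.2, appears in [7, 9]. Bassily et al. [4] use a related recursion for private minimax problems.

## 2 Preliminaries in Replicability

**Notation.** The Euclidean norm is $\|\cdot\|$, its unit ball is $\mathbb B$, and $\Pi$ is the projection onto the feasible set. Running time counts operations on real numbers (arithmetic, comparisons, integer parts and powers), oracle calls and projections. The shared seed is a sequence of independent uniform variables in $[0,1)$.

**Assumption 2.1.** The set $\mathcal Z=\mathcal X\times\mathcal Y\subset\mathbb R^d$ is convex and compact, with diameter at most $D$. The function $F(x,y)$ is convex in $x$ and concave in $y$. An oracle call at $z=(x,y)\in\mathcal Z$ uses a fresh sample to return $g(z)$ with
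$$\mathbb E\|g(z)\|^2\le G^2,\qquad \mathbb E\,g(z)=(v_x,-v_y).$$
Here $v_x$ is a subgradient of $F(\cdot,y)$ at $x$, and $v_y$ is a supergradient of $F(x,\cdot)$ at $y$.

For $z=(x,y)$ and $w=(x',y')$, put
$$\Psi(z,w)=F(x,y')-F(x',y),\qquad \operatorname{Gap}(z)=\max_{w\in\mathcal Z}\Psi(z,w).$$
Minimization is the case with no variable $y$, where $\operatorname{Gap}(z)=F(z)-\min F$.

**Definition 2.2.** An algorithm with output $\hat z$ is *$\epsilon$-accurate* if $\mathbb E\operatorname{Gap}(\hat z)\le\epsilon$ on every instance. It is *$\rho$-replicable* if, on every instance, two runs with the same random seed and independent samples have different outputs with probability at most $\rho$.

Throughout, $0<\epsilon\le GD$ and $0<\rho\le1$.

## 3 Rounding in Polynomial Time

Ball carving rounds $x$ to the first point of a shared random sequence that lies in $x+\mathbb B$. The expensive step is finding that point. We change both the body and the random points so that the search splits into halves.

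### 3.1 A Nested Norm

Let $d=2^m$ with $m\ge1$. A *block of level $j$* is a dyadic interval of $2^j$ coordinates, for $0\le j\le m$. We write $j(I)$ for the level of $I$. Define $N_0(t)=|t|$ and
$$p_j=\max\Big\{2,\frac{2^{j-1}}m\Big\},\qquad N_j(u,v)=\big(N_{j-1}(u)^{p_j}+N_{j-1}(v)^{p_j}\big)^{1/p_j}.$$
Thus $N_j$ is a norm on $\mathbb R^{2^j}$. Let $V_j$ be the volume of its unit ball. Write $N=N_m$, let $K$ be the unit ball of $N$, and set
$$\Lambda=\prod_{j=1}^m2^{1/2-1/p_j}.$$

The first lemma shows that $K$ responds to translations as a Euclidean ball of radius $\Lambda$ does.

**Lemma 3.1.** For all $z,\Delta\in\mathbb R^d$:

(i) $\|z\|_\infty\le N(z)\le\|z\|\le\Lambda N(z)$, and $\Lambda^2\ge d/(16m)$.

(ii) $\operatorname{vol}\big(K\triangle(K+\Delta)\big)\le e^{1/4}\sqrt d\,V_m\|\Delta\|/\Lambda$.

The second lemma shows that each unit ball fills an inverse-polynomial fraction of the product of its two halves. For Euclidean balls this fraction is exponentially small.

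**Lemma 3.2.** The ratios $\beta_j=V_{j-1}^2/V_j$ satisfy $\beta_j\le d^2$. Moreover, let $\mathcal A$ be a family of disjoint blocks with union $S$, and let $K_S=\{z\in K:z_S=0\}$. Then
$$\operatorname{vol}_{d-|S|}(K_S)\prod_{I\in\mathcal A}V_{j(I)}\le d^{4|\mathcal A|}\,V_m.$$

### 3.2 The Rounding Scheme

Set $M=4d^5$, $q_j=\beta_j/M$ for $1\le j<m$, and $q_m=\beta_m/M^2$. All $q_j$ lie in $(0,1)$. We define a random set $\mathcal C\subset\mathbb R^d$ as follows.

Draw a uniform shift $\zeta\in[0,1)^d$. For each block $I$ of positive level, independently draw uniform $a_I\in[0,1)^I$ and $b_I\in[0,1)$. An integer vector $c$ *passes at $I$* if
$$(\langle a_I,c_I\rangle+b_I)\bmod 1<q_{j(I)}.$$
A vector $c\in\mathbb Z^I$ is *admissible* if it passes at every block of positive level contained in $I$, including $I$ itself. For $c\in\mathbb Z^I$, put $y(c)=\frac2M(c+\zeta_I)$. Finally, let
$$\mathcal C=\{y(c):c\in\mathbb Z^d\text{ admissible}\}.$$

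**Lemma 3.3.** For every measurable $A\subset\mathbb R^d$ and every $x\in\mathbb R^d$:

(i) $\mathbb E|\mathcal C\cap A|=\operatorname{vol}(A)/V_m$.

(ii) $\mathcal C\cap(x+K)$ is nonempty with probability at least $1/3$.

(iii) $\mathcal C\cap(x+K)$ can be listed in expected time $O(d^{11}\log d)$.

> **Algorithm 1: Shared Rounding**
>
> **Input:** a point $x$, a radius $R$, and independent copies $\mathcal C_1,\mathcal C_2,\dots$ of $\mathcal C$ specified by the seed.
>
> 1. Find the first $t$ for which $\mathcal C_t\cap(\Lambda x/R+K)$ is nonempty.
> 2. Let $y$ be the lexicographically first point of this intersection.
>
> **Output:** $Q(x)=Ry/\Lambda$.

For general $d$, pad $x$ with zeros to a dimension $2^m\le2d$ and discard the added coordinates of the output.

**Theorem 3.4.** For every $d\ge1$ and $R>0$, Algorithm 1 runs in expected time $O(d^{11}\log(2d))$. For all $x,x'\in\mathbb R^d$,
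$$\Pr[Q(x)\ne Q(x')]\le\frac{6\sqrt d\,\|x-x'\|}{R}.$$
Almost surely, $\|Q(x)-x\|\le R$ and $\|Q(x)-x\|_\infty\le4R\sqrt{\log_2(2d)/d}$.

The factor $\sqrt d$ cannot be improved even with unlimited computation [6]. Rounding a sample mean gives the following.

**Corollary 3.5.** Consider distributions on $\mathbb R^d$ with covariance at most $I$, and let $0<\alpha\le1$. The mean can be estimated $\rho$-replicably in expected polynomial time, with error at most $\alpha$ with probability at least $1-\rho^2/72$. This takes $O(d^2/(\alpha^2\rho^2))$ samples for $\ell_2$ error and $O(d\log(2d)/(\alpha^2\rho^2))$ samples for $\ell_\infty$ error.

## 4 Replicable Algorithms for Minimization Problems

A single regularized solve faces conflicting demands. Weak regularization preserves accuracy, but leaves two runs too far apart for fine rounding. We therefore begin with weak regularization and coarse rounding. Once the runs agree on a point, it becomes the center of a stronger regularizer, which permits finer rounding.

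For a center $a=(a_x,a_y)\in\mathcal Z$ and $\lambda>0$, let $J_\lambda(a)$ be the unique solution of
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ F(x,y)+\frac\lambda2\|x-a_x\|^2-\frac\lambda2\|y-a_y\|^2 .$$

> **Algorithm 2: Rounded Proximal Point Method**
>
> **Input:** a fixed $z_0\in\mathcal Z$ and parameters $(\lambda_k,R_k,\rho_k)_{k=1}^T$ with $\rho_k\le1$.
>
> For $k=1,\dots,T$:
>
> 1. Use a base algorithm with fresh samples to approximate $z_k^*=J_{\lambda_k}(z_{k-1})$ by a point $u_k$ such that
> $$\mathbb E\big[\|u_k-z_k^*\|^2\mid z_{k-1}\big]\le\frac{R_k^2\rho_k^2}{144\,d}.\tag{$\star$}$$
> 2. Set $z_k=\Pi(Q_k(u_k))$, where $Q_k$ is Algorithm 1 with radius $R_k$ and its own part of the seed.
>
> **Output:** $z_T$.

Write $e_k=z_k-z_k^*$. The next lemma holds for any base algorithm.

**Lemma 4.1.** Algorithm 2 is $(\sum_k\rho_k)$-replicable, and $\mathbb E\|e_k\|^2\le4R_k^2$ for every $k\ge1$.

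We take projected SGD as the base algorithm.

**Lemma 4.2.** Under Assumption 2.1, let $w_1=a\in\mathcal Z$ and
$$w_{t+1}=\Pi\Big(w_t-\frac{g(w_t)+\lambda(w_t-a)}{\lambda t}\Big).$$
Then $\mathbb E\|w_{n+1}-J_\lambda(a)\|^2\le4G^2/(\lambda^2n)$. In particular, $(\star)$ holds after $n_k=\lceil576\,dG^2/(\lambda_kR_k\rho_k)^2\rceil$ calls.

Stage $k$ adds an error of order $\lambda_kR_k^2$, while its cost scales as $(\lambda_kR_k)^{-2}$. Both quantities can be made to decrease geometrically.

**Theorem 4.3.** For minimization under Assumption 2.1, choose
$$T=\Big\lceil\log_4\frac{4GD}\epsilon\Big\rceil,\qquad\lambda_k=\frac{8^k\epsilon}{64D^2},\qquad R_k=\frac D{4^k},\qquad\rho_k=\frac{\rho}{3\cdot2^{k/2}}.$$
Then Algorithm 2 is $\epsilon$-accurate and $\rho$-replicable, and makes
$$n=O\Big(\frac{d\,G^2D^2}{\epsilon^2\rho^2}\Big)$$
oracle calls. Its expected running time is $O(nd+Td^{11}\log(2d))$.

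No algorithm can do better, even for bounded linear losses.

**Theorem 4.4.** Let $d\ge2$, $\rho\le1/16$ and $\epsilon\le2^{-20}GD$. Consider the losses $-\langle g,x\rangle$ with $\|g\|\le G$ on the centered ball of diameter $D$. Any algorithm that uses at most $n$ samples, and is $\epsilon$-accurate and $\rho$-replicable for every distribution of $g$, has
$$n=\Omega\Big(\frac{d\,G^2D^2}{\epsilon^2\rho^2}\Big).$$

Replicability therefore multiplies the usual sample complexity $G^2D^2/\epsilon^2$ by $\Theta(d/\rho^2)$.

## 5 Replicable Algorithms for Minimax Problems

The telescoping of function values used for minimization is not available for the duality gap. We track the residuals $v_k=\lambda_k(z_{k-1}-z_k^*)$ instead. Let $z_0^*$ be a saddle point of $F$, and set $e_0=z_0-z_0^*$ and $v_0=0$.

**Lemma 5.1.** For every $k\ge1$,
$$\operatorname{Gap}(z_k^*)\le D\|v_k\|,\qquad\|v_k\|^2\le\|v_{k-1}\|^2+\lambda_k^2\|e_{k-1}\|^2 .$$

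Both the error and the cost of a stage now depend on $\lambda_kR_k$, so we hold this product constant.

**Theorem 5.2.** Under Assumption 2.1, choose
$$T=\Big\lceil\log_2\frac{6GD}\epsilon\Big\rceil,\qquad\lambda_k=\frac{2^k\epsilon}{8\sqrt T D^2},\qquad R_k=\frac D{2^k},\qquad\rho_k=\frac\rho T.$$
Then Algorithm 2 is $\epsilon$-accurate and $\rho$-replicable. It makes $n=O(T^4dG^2D^2/(\epsilon^2\rho^2))$ oracle calls and runs in expected time $O(nd+Td^{11}\log(2d))$.

This guarantee is for the strong duality gap, with the maximum inside the expectation. Since minimization is a special case, Theorem 4.4 shows that only the factor $T^4$ could be improved.

## 6 Conclusion

Regularization brings independent runs close together, and shared rounding makes them equal. Alternating the two steps gives the optimal sample complexity for replicable convex minimization, and the nested norm makes the procedure polynomial-time. We have not optimized the exponent of the rounding time, which is too large for practical use. It also remains open whether the logarithms in the minimax bound can be removed.

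## Appendix A. Guarantees of the Rounding Scheme

### A.1 Geometry of the Nested Norm

We start with a standard polar computation (see [8] for $\ell_p$ balls). For a norm $\nu$ on $\mathbb R^k$, the *cone measure* is the law of $Z/\nu(Z)$ with $Z$ uniform in the unit ball. Polar integration gives
$$\int e^{-\nu(z)^p}\,dz=\Gamma(1+k/p)\operatorname{vol}\{\nu\le1\}.$$
Under the density proportional to $e^{-\nu^p}$, the direction $Z/\nu(Z)$ has the cone measure and is independent of $\nu(Z)^p\sim\mathrm{Gamma}(k/p)$.

Now let $\nu(u,v)^p=\nu_1(u)^p+\nu_2(v)^p$ on $\mathbb R^{k_1}\times\mathbb R^{k_2}$. The density $e^{-\nu^p}$ factorizes, which gives two facts.

**(F1)** The volume of the unit ball of $\nu$ is the product of the volumes for $\nu_1$ and $\nu_2$, divided by $\beta(k_1/p,k_2/p)$, where
$$\beta(s,t)=\frac{\Gamma(1+s+t)}{\Gamma(1+s)\Gamma(1+t)}.$$
This includes $k_i=0$, with volume $1$ in dimension zero.

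**(F2)** Let $k_1,k_2\ge1$ and let $(u,v)$ have the cone measure of $\nu$. Then $u/\nu_1(u)$, $v/\nu_2(v)$ and $W=\nu_1(u)^p$ are independent. The first two have their cone measures, and $W\sim\mathrm{Beta}(k_1/p,k_2/p)$.

The function $\beta$ is nondecreasing in each argument because $\Gamma'/\Gamma$ is increasing. For the same reason, and by the duplication formula,
$$4^{-t}\beta(t,t)=\frac{\Gamma(t+1/2)}{\sqrt\pi\,\Gamma(t+1)}\quad\text{is decreasing, with value }1\text{ at }t=0.\tag{1}$$
Put $s_j=2^{j-1}/p_j$. Then $s_j\le m$, with equality whenever $p_j>2$.

**Proof of Lemma 3.1.** (i) For $p\ge2$ and $a,b\ge0$,
$$\max\{a,b\}\le(a^p+b^p)^{1/p}\le(a^2+b^2)^{1/2}\le2^{1/2-1/p}(a^p+b^p)^{1/p}.$$
The norm inequalities follow by induction on the level. Let $j_0$ be the last level with $p_j=2$. Then $2^{j_0}\le4m$. Beyond $j_0$ the exponents exceed $2$ and double at each level, so $\sum_{j>j_0}2/p_j\le2$. Hence $\Lambda^2\ge2^{m-j_0-2}\ge d/(16m)$.

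(ii) Let $\gamma_j=\mathbb E\|\nabla N_j\|^2$ under the cone measure, so $\gamma_0=1$. At almost every point of the unit sphere of $N_j$, with $p=p_j$ and $W=N_{j-1}(u)^p$,
$$\nabla N_j(u,v)=\big(W^{1-1/p}\nabla N_{j-1}(u),\ (1-W)^{1-1/p}\nabla N_{j-1}(v)\big).$$
The gradient of a norm depends only on the direction. Thus (F2) gives
$$\gamma_j=2\,\mathbb E[W^{2-2/p}]\,\gamma_{j-1},\qquad W\sim\mathrm{Beta}(s_j,s_j).$$
If $p=2$, the multiplier is $1=2^{-1+2/p}$. If $p>2$, then $\mathbb EW^2=\frac14\big(1+\frac1{2m+1}\big)$, and Jensen's inequality gives
$$2\,\mathbb EW^{2-2/p}\le2(\mathbb EW^2)^{1-1/p}\le2^{-1+2/p}\Big(1+\frac1{2m+1}\Big).$$
Multiplying over the $m$ levels yields $\gamma_m\le e^{1/2}\Lambda^{-2}$.

The norm $N$ is invariant under sign changes and under swapping the halves of any block. These swaps generate a group that is transitive on coordinates. Therefore
$$\mathbb E\langle\nabla N,\Delta\rangle^2=\gamma_m\|\Delta\|^2/d.$$

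A line parallel to $\Delta$ meets $K\triangle(K+\Delta)$ in length at most $2\|\Delta\|$, and only if it meets $K$. By Cauchy's projection formula, with $\mathbf n$ the outer unit normal,
$$\operatorname{vol}\big(K\triangle(K+\Delta)\big)\le\int_{\partial K}|\langle\mathbf n,\Delta\rangle|\,dS.$$
The cone measure has surface density $\langle z,\mathbf n\rangle/(dV_m)$, and $\nabla N(z)=\mathbf n/\langle z,\mathbf n\rangle$ on $\partial K$. So the integral equals
$$dV_m\,\mathbb E|\langle\nabla N,\Delta\rangle|\le V_m\sqrt{d\gamma_m}\,\|\Delta\|\le e^{1/4}\sqrt d\,V_m\|\Delta\|/\Lambda.\qquad\square$$

**Proof of Lemma 3.2.** By (F1) and (1), $\beta_j=\beta(s_j,s_j)\le4^m=d^2$.

For a block $J$ of level $j\ge1$ with halves $J'$ and $J''$, put $u_J=|J'\setminus S|/p_j$ and $v_J=|J''\setminus S|/p_j$. Applying (F1) at every such block gives
$$V_m=\frac{2^d}{\prod_J\beta_{j(J)}},\qquad V_{j(I)}=\frac{2^{|I|}}{\prod_{J\subseteq I}\beta_{j(J)}},\qquad\operatorname{vol}(K_S)=\frac{2^{d-|S|}}{\prod_J\beta(u_J,v_J)}.$$
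Blocks contained in a member of $\mathcal A$ have $\beta(u_J,v_J)=1$. Hence
$$\frac{\operatorname{vol}(K_S)\prod_{I\in\mathcal A}V_{j(I)}}{V_m}={\prod_J}'\ \frac{\beta_{j(J)}}{\beta(u_J,v_J)},$$
where the primed product is over blocks contained in no member of $\mathcal A$.

Fix such a block $J$ of level $j$, and let $t=\min\{u_J,v_J\}$. By monotonicity and (1), its factor is at most
$$\beta(s_j,s_j)/\beta(t,t)\le4^{s_j-t}\le4^{|J\cap S|/p_j}.$$
The set $J\cap S$ is the union of the members of $\mathcal A$ strictly inside $J$. A member of level $i$ lies in one block of each higher level, so its total contribution to the exponent is
$$\sum_{j>i}\frac{2^i}{p_j}\le\sum_{j>i}\frac{2^im}{2^{j-1}}\le2m.$$
The product is therefore at most $4^{2m|\mathcal A|}=d^{4|\mathcal A|}$. $\square$

### A.2 The Random Point Set

**Proof of Lemma 3.3.** Let $P_j$ be the probability that a fixed integer vector on a block of level $j$ is admissible. Then $P_0=1$ and $P_j=q_jP_{j-1}^2$. Since $V_0=2$, induction gives
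$$P_j\,(M/2)^{2^j}\,V_j=\begin{cases}M,&j<m,\\1,&j=m.\end{cases}\tag{2}$$

(i) The shifted grid has on average $(M/2)^d\operatorname{vol}(A)$ points in $A$. Admissibility is independent of the shift, so (2) proves the claim.

(ii) Let $X=|\mathcal C\cap(x+K)|$, so $\mathbb EX=1$. We bound $\mathbb EX^2$.

If $c_I\ne c'_I$, then $\langle a_I,c_I-c'_I\rangle\bmod1$ is uniform. Since $b_I$ is uniform and independent of $a_I$, the vectors $c$ and $c'$ pass at $I$ independently.

For distinct $c,c'\in\mathbb Z^d$, let $\mathcal A$ be the family of maximal blocks on which they agree. It may be empty, and its members have level below $m$. Tests at different blocks are independent, so
$$\Pr[c'\text{ admissible}\mid c\text{ admissible}]=\frac{P_m}{\prod_{I\in\mathcal A}P_{j(I)}}.\tag{3}$$

Fix $\zeta$, $c$ and $\mathcal A$, and let $S$ be the union of $\mathcal A$. We count the vectors $c'$ with $c'_S=c_S$ and $y(c')\in x+K$. Setting coordinates to zero does not increase $N$. Hence the restrictions of these points $y(c')$ to the complement of $S$ are distinct grid points in one translate of $K_S$.

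The cubes of side $2/M$ centered at these points have disjoint interiors. Because $N\le\|\cdot\|$, they lie in a translate of $(1+\sqrt d/M)K_S$. As $(1+\sqrt d/M)^d\le e^{1/32}$, the count is at most
$$e^{1/32}(M/2)^{d-|S|}\operatorname{vol}(K_S).\tag{4}$$

By (2) and Lemma 3.2, the product of (3) and (4) is
$$e^{1/32}M^{-|\mathcal A|}\,\frac{\operatorname{vol}(K_S)\prod_{I\in\mathcal A}V_{j(I)}}{V_m}\le e^{1/32}(4d)^{-|\mathcal A|}.$$
This bound is uniform in $\zeta$ and $c$. There are fewer than $2d$ blocks, so summing over $\mathcal A$ and then over $c$ gives
$$\mathbb E[X(X-1)]\le e^{1/32}\Big(1+\frac1{4d}\Big)^{2d}\,\mathbb EX\le e^{17/32}<2.$$
Thus $\mathbb EX^2\le3$, and $\Pr[X>0]\ge(\mathbb EX)^2/\mathbb EX^2\ge1/3$.

(iii) For each block $I$, define
$$L_I=\{c\in\mathbb Z^I\text{ admissible}:N_{j(I)}(y(c)-x_I)\le1\}.$$
At level zero, $L_I$ is an interval of at most $M+1$ integers. If $I$ has halves $I'$ and $I''$, then $L_I\subseteq L_{I'}\times L_{I''}$. We compute $L_I$ by scanning this product, checking the norm and the test at $I$ in $O(|I|)$ operations per pair.

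The two lists depend on disjoint sets of independent variables, and each has expected size $M$ by (2). The expected number of pairs is therefore $M^2$. Each level costs $O(dM^2)$ in expectation, for a total of $O(d^{11}\log d)$. $\square$

### A.3 Rounding and Mean Estimation

**Proof of Theorem 3.4.** First let $d=2^m$. By Lemma 3.3(ii), the algorithm examines at most three sets in expectation. Whether it reaches $\mathcal C_t$ is independent of $\mathcal C_t$, so Lemma 3.3(iii) gives the time bound. The two distance bounds follow from $Q(x)-x\in(R/\Lambda)K$ and Lemma 3.1(i).

Let $A=\Lambda x/R+K$ and $A'=\Lambda x'/R+K$. Consider the first set $\mathcal C_t$ that meets $A\cup A'$. If it misses $A\triangle A'$, both runs stop at $t$ with the same list and return the same point. By Lemmas 3.3 and 3.1(ii),
$$\Pr[Q(x)\ne Q(x')]\le\frac{\Pr[\mathcal C\text{ meets }A\triangle A']}{\Pr[\mathcal C\text{ meets }A\cup A']}\le\frac{3\operatorname{vol}(A\triangle A')}{V_m}\le\frac{3e^{1/4}\sqrt d\,\|x-x'\|}{R}.$$
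Padding at most doubles the dimension, and $3\sqrt2\,e^{1/4}<6$. $\square$

**Proof of Corollary 3.5.** Output $Q(\bar X)$, where $\bar X$ is the mean of $n$ samples. Two independent sample means satisfy $\mathbb E\|\bar X-\bar X'\|\le\sqrt{2d/n}$. By Theorem 3.4, $n=\lceil72d^2/(R\rho)^2\rceil$ ensures $\rho$-replicability.

Take $R=\alpha/2$ for $\ell_2$ error, and $R=\frac\alpha8\sqrt{d/\log_2(2d)}$ for $\ell_\infty$ error. Rounding then moves $\bar X$ by at most $\alpha/2$ in the relevant norm. In both cases, Markov's inequality gives
$$\Pr\big[\|\bar X-\mathbb E\bar X\|>\alpha/2\big]\le\frac{4d}{n\alpha^2}\le\frac{\rho^2}{72}.\qquad\square$$

## Appendix B. Guarantees in the Minimization Case

### B.1 General Analysis

This subsection covers both minimization and minimax problems. We have $\Psi(z,w)=-\Psi(w,z)$, and the subgradient inequalities give
$$\Psi(z,w)\le\langle\mathbb E\,g(z),z-w\rangle.\tag{5}$$
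Since $\|\mathbb E\,g(z)\|\le G$, the function $F$ is $G$-Lipschitz in each of its two arguments. Hence $\operatorname{Gap}$ is $\sqrt2G$-Lipschitz.

For $z^*=J_\lambda(a)$, adding the optimality conditions in $x$ and $y$ gives
$$\Psi(z^*,w)\le\lambda\langle a-z^*,z^*-w\rangle\qquad\text{for all }w\in\mathcal Z.\tag{6}$$

**Proof of Lemma 4.1.** Use primes for the second run. If $z_{k-1}=z'_{k-1}$, both runs approximate the same point $z_k^*$. By $(\star)$ and the triangle inequality,
$$\mathbb E\big[\mathbf 1\{z_{k-1}=z'_{k-1}\}\,\|u_k-u'_k\|\big]\le\frac{R_k\rho_k}{6\sqrt d}.$$
The map $Q_k$ is independent of $(z_{k-1},z'_{k-1},u_k,u'_k)$. Theorem 3.4 therefore gives
$$\Pr[z_{k-1}=z'_{k-1},\ z_k\ne z'_k]\le\rho_k.$$
Since $z_0=z'_0$, summing over $k$ proves replicability.

Projection does not increase the distance to $z_k^*\in\mathcal Z$, so $\|e_k\|\le R_k+\|u_k-z_k^*\|$. Together with $(\star)$, this gives $\mathbb E\|e_k\|^2\le4R_k^2$. $\square$

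**Proof of Lemma 4.2.** This is the usual analysis of strongly convex SGD. Let $z^*=J_\lambda(a)$ and $h_t=g(w_t)+\lambda(w_t-a)$. Because $a\in\mathcal Z$,
$$\|w_{t+1}-a\|\le(1-1/t)\|w_t-a\|+\|g(w_t)\|/(\lambda t).$$
Minkowski's inequality and induction give $\mathbb E\|w_t-a\|^2\le G^2/\lambda^2$. Hence $\mathbb E\|h_t\|^2\le4G^2$.

By (5), antisymmetry and (6),
$$\langle\mathbb E[h_t\mid w_t],w_t-z^*\rangle\ge\Psi(w_t,z^*)+\lambda\langle w_t-a,w_t-z^*\rangle\ge\lambda\|w_t-z^*\|^2.$$
With $\delta_t=\mathbb E\|w_t-z^*\|^2$ and $C=4G^2/\lambda^2$, it follows that
$$\delta_{t+1}\le(1-2/t)\,\delta_t+C/t^2.$$
In particular $\delta_2\le C$. For $t\ge2$ we have $\frac{t-2}{t(t-1)}+\frac1{t^2}\le\frac1t$, so induction gives $\delta_{t+1}\le C/t$. $\square$

### B.2 Upper Bound

**Proof of Theorem 4.3.** Since $\sum_{k\ge1}2^{-k/2}<3$, Lemma 4.1 gives $\rho$-replicability.

Let $z_0^*$ minimize $F$, and set $e_0=z_0-z_0^*$ and $R_0=D$. The bound $\mathbb E\|e_k\|^2\le4R_k^2$ then also holds for $k=0$. Comparing $z_k^*$ with $z_{k-1}^*$ in the $k$-th regularized problem gives
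$$F(z_k^*)\le F(z_{k-1}^*)+\frac{\lambda_k}2\|e_{k-1}\|^2.$$
Sum over $k$ and use $F(z_T)\le F(z_T^*)+G\|e_T\|$ to obtain
$$\mathbb EF(z_T)-\min F\le\sum_{k=1}^T2\lambda_kR_{k-1}^2+2GR_T\le\frac\epsilon2\sum_{k\ge1}2^{-k}+\frac\epsilon2=\epsilon.$$

Finally, $\lambda_kR_k\rho_k=2^{k/2}\epsilon\rho/(192D)$. By Lemma 4.2,
$$\sum_kn_k\le T+576\cdot192^2\,\frac{dG^2D^2}{\epsilon^2\rho^2}\sum_{k\ge1}2^{-k}=O\Big(\frac{dG^2D^2}{\epsilon^2\rho^2}\Big).$$
Each SGD step takes $O(d)$ operations, and there are $T$ roundings. $\square$

### B.3 Lower Bound

**Proof of Theorem 4.4.** Rescale so that $G=1$ and the domain is $\mathbb B$. Then $D=2$ and $\tau:=2^{19}\epsilon\le1$. Let $\Theta=\tau\mathbb B$. We may assume $n\ge1$. All volumes below are relative to $\operatorname{vol}(\Theta)$.

*The instances.* For $\theta\in\Theta$, draw $\xi\sim\mathcal N(\theta,I/d)$ and set $g=\frac12\Pi_{2\mathbb B}(\xi)$. Then $\|g\|\le1$. By rotational symmetry, $\mathbb Eg=\varphi(\|\theta\|)\,\theta/\|\theta\|$ for a function $\varphi$ with $\varphi(0)=0$.

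Let $u$ be a unit vector and $Z\sim\mathcal N(0,I/d)$. The map $t\mapsto\langle u,\Pi_{2\mathbb B}(tu+Z)\rangle$ is Lipschitz and nondecreasing, with slope $1$ when $\|tu+Z\|<2$. For $0\le t\le1$, this event has probability at least $1/2$ by Markov's inequality. Hence $\varphi(t)\ge t/4$.

For $x\in\mathbb B$, fix a line through $0$ and $x$, and let $\theta_\perp$ be the component of $\theta$ orthogonal to it. The excess loss of $x$ satisfies
$$\operatorname{Gap}_\theta(x)\ge\frac{\|\theta\|-\langle x,\theta\rangle}4\ge\frac{\|\theta_\perp\|^2}{8\tau}.\tag{7}$$
So the gap is at least $2^{-15}\tau=16\epsilon$ outside the cylinder $\{\|\theta_\perp\|\le\tau/64\}$. Comparison with the double cone inscribed in $\Theta$ shows that the part of $\Theta$ in this cylinder has volume at most
$$d\cdot64^{-(d-1)}\le\tfrac12\,4^{-d}\qquad(d\ge2).$$

*The cells.* Fix the seed. For each possible output $x$, define the cell
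$$C_x=\{\theta\in\Theta:\Pr\nolimits_\theta[\text{output}=x]\ge3/4\}.$$
By Pinsker's inequality, the laws of $n$ samples under $\theta$ and $\theta'$ have total variation distance at most $\frac12\sqrt{nd}\,\|\theta-\theta'\|$. The cells are therefore closed, and distinct cells are at distance at least $1/\sqrt{nd}$. In particular, only finitely many are nonempty.

Call a cell *large* if its volume exceeds $4^{-d}$. Let $a$ be the volume of the part of $\Theta$ in no cell, and let $b$ be the total volume of the large cells. Both depend on the seed.

If $\theta$ lies in no cell, two runs disagree with probability at least $1/4$. Averaging over the seed and a uniform $\theta$ gives $\mathbb Ea\le4\rho\le1/4$.

At least half of each large cell $C_x$ lies outside the cylinder of $x$. By (7), $\frac12\cdot\frac34\cdot16\epsilon\cdot\mathbb Eb\le\epsilon$. Thus $\mathbb Eb\le1/6$.

*Isoperimetry.* Put $h=1/(3\sqrt{nd})$ and $\eta=(1+h/\tau)^d-1$. For a cell $C$ that is not large, the Brunn–Minkowski inequality gives
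$$\operatorname{vol}\big((C+h\mathbb B)\setminus C\big)\ge\big((1+4h/\tau)^d-1\big)\operatorname{vol}(C)\ge4\eta\operatorname{vol}(C).$$
These shells are pairwise disjoint, meet no cell, and lie in $(\tau+h)\mathbb B$. Therefore
$$4\eta(1-a-b)\le a+\eta.$$
Taking expectations over the seed yields
$$\eta\le(3-4\,\mathbb Ea-4\,\mathbb Eb)\,\eta\le\mathbb Ea\le4\rho.$$
Since $\eta\ge dh/\tau=\sqrt d/(3\tau\sqrt n)$, we conclude that $n\ge d/(144\tau^2\rho^2)$. Undoing the scaling proves the theorem. $\square$

## Appendix C. Guarantees in the Minimax Case

**Proof of Lemma 5.1.** By (6), $\Psi(z_k^*,w)\le\langle v_k,z_k^*-w\rangle$ for all $w\in\mathcal Z$. This also holds for $k=0$, since $z_0^*$ is a saddle point. Maximizing over $w$ gives the first claim.

Apply the inequality at index $k$ with $w=z_{k-1}^*$, and at index $k-1$ with $w=z_k^*$. Adding the two and using antisymmetry gives
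$$\langle v_k-v_{k-1},\,z_k^*-z_{k-1}^*\rangle\ge0.$$
Let $f=\lambda_ke_{k-1}$. Then $\lambda_k(z_k^*-z_{k-1}^*)=f-v_k$, so
$$\|v_k\|^2\le\langle v_k,v_{k-1}+f\rangle-\langle v_{k-1},f\rangle\le\tfrac12\|v_k\|^2+\tfrac12\|v_{k-1}+f\|^2-\langle v_{k-1},f\rangle.$$
Rearranging gives $\|v_k\|^2\le\|v_{k-1}\|^2+\|f\|^2$. $\square$

**Proof of Theorem 5.2.** Replicability follows from Lemma 4.1. With $R_0=D$, we have $\lambda_kR_{k-1}=\epsilon/(4\sqrt TD)$. Lemmas 4.1 and 5.1 give
$$\mathbb E\|v_T\|^2\le\sum_{k=1}^T4\lambda_k^2R_{k-1}^2=\frac{\epsilon^2}{4D^2}.$$
Consequently,
$$\mathbb E\operatorname{Gap}(z_T)\le D\,\mathbb E\|v_T\|+\sqrt2G\,\mathbb E\|e_T\|\le\frac\epsilon2+2\sqrt2\,GD\,2^{-T}\le\epsilon.$$
Since $\lambda_kR_k\rho_k=\epsilon\rho/(8T^{3/2}D)$, Lemma 4.2 shows that each stage makes $O(T^3dG^2D^2/(\epsilon^2\rho^2))$ calls. Summing over the $T$ stages gives the sample bound. The time bound follows as in Theorem 4.3. $\square$
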